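\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{frontmatter}

\title{A Reflection Principle for the Erlang-C Formula\\ in Many-Server Queues with Gaussian Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case limiting probability of delay in a many-server queue whose offered load fluctuates, on a sublinear scale, as a continuous stationary Gaussian process with autocorrelation decreasing to zero. For exponential service and fluctuations of square-root order, the worst case over all such processes is the average of the limiting Erlang-C formula, reflected about its critical point. The same holds for every tail probability of the scaled waiting time. For larger fluctuations and any service distribution with finite mean, delay is asymptotically at most twice as likely as understaffing. The factor two cannot be lowered.
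\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Multiserver queues are the standard tool for setting capacity in call centers and other large service systems. The reference model is the $M$/$M$/$N$ queue with arrival rate $\lambda$, service rate $\mu$, and offered load $\rho=\lambda/\mu$. When $\rho<N$, the fraction of its customers who wait is given by the Erlang-C formula
\[
C(N,\rho)=\frac{\rho^N}{N!}\left(\Big(1-\frac{\rho}{N}\Big)\sum_{i=0}^{N-1}\frac{\rho^i}{i!}+\frac{\rho^N}{N!}\right)^{-1}.
\]
Halfin and Whitt~\cite{HW} found its limit $C_0(z)\in(0,1)$ when $(\rho-N)/\sqrt N\to z<0$. Gopalakrishnan and Zhong~\cite{GZ} extended this limit to all sublinear staffing rules. These include understaffed systems ($z>0$), where $C_0(z)$ exceeds~$1$ and is no longer a probability.

In practice the arrival rate is itself random and correlated over time~\cite{JK,ADL}, so a system with enough servers on average is understaffed part of the time. A common approach is to compute performance at each fixed load and then average over the load. For a rate that is random but constant in time, this underlies the staffing results of~\cite{JK,Maman,BRZ,ZHM} and the moment bounds of~\cite{EHHL}. For a varying rate it is the pointwise stationary approximation~\cite{GK,Whitt}, and in single-server queues it bounds the mean delay from above~\cite{Rolski}.

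For the probability of delay, it seems natural to give an understaffed period the value~$1$ in this average. However, such a period leaves a backlog, which delays customers who arrive after the load has fallen. The size of this effect depends on the whole autocorrelation function of the load. Existing analyses of randomly varying rates work with particular dynamics~\cite{ZHZ,SL} or with infinitely many servers~\cite{HLM}. They leave a basic question open: how large can the probability of delay be, given only the mean and the variance of the load?

In this paper, we answer this question in the many-server limit for stationary Gaussian loads whose autocorrelation decreases to zero. The answer has two parts.
\begin{enumerate}
\item[(i)] When the load fluctuates on the scale $\sqrt\rho$ and service is exponential, the exact worst case is obtained by giving an understaffed period with parameter $y>0$ the value $2-C_0(-y)$. This is the reflection of the overstaffed branch of $C_0$ about the point $(0,1)$. The same rule gives the worst case for every tail probability of the scaled waiting time.
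\item[(ii)] When the fluctuations are larger but still sublinear, the probability of delay is asymptotically at most twice the probability of being understaffed. This holds for every service distribution with finite mean, and the factor~$2$ is optimal already for exponential service.
\end{enumerate}

Behind (ii) is a sharp inequality for Gaussian fluid queues (Proposition~\ref{prop:fluid}). Doubling a Gaussian overload probability has been used in teletraffic as an approximation to the probability that a buffer is nonempty; see~\cite{AMN}. Rigorous Gaussian comparison bounds, such as those of~\cite{CS}, concern the tail of the buffer content. The best general bound that we know for the probability of a nonempty buffer is the Hardy--Littlewood bound given by the maximal ergodic theorem~\cite{HL,Krengel}. We compare it with ours in Section~\ref{sec:implications}.

Our proof uses two classical tools: Gaussian integration by parts for randomly forced equations~\cite{Novikov}, and the Poisson equation of the Halfin--Whitt diffusion, as in Stein's method~\cite{BDF}. The new ingredient is a perturbation of the past load that leaves the present queue unchanged while raising it at all earlier times.

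\medskip
\noindent\textbf{Notation.} We write $f\in o(g)$, or $g\in\omega(f)$, if $f/g\to0$, and we use $\Rightarrow$ for convergence in distribution. Let $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi=1-\Phi^c$. As in~\cite{GZ}, $\xi(y)=y\Phi^c(y)/\phi(y)$. This function increases strictly from $-\infty$ to~$1$ \cite[Lemma~4]{GZ}.

\section{Main Result}\label{sec:main}

Let $\cG$ be the class of centered stationary Gaussian processes $G$ with continuous paths whose covariance $r(t)=\E[G(0)G(t)]$ satisfies
\[
r(0)=1,\qquad r\text{ is nonincreasing on }[0,\infty),\qquad \lim_{t\to\infty}r(t)=0.
\]
The class contains Ornstein--Uhlenbeck processes, normalized sums of independent ones, and processes with long-range dependence. No Markov property or rate of decay is required.

We study a family of first-come-first-served systems with index $\lambda\to\infty$. System $\lambda$ has $N^\lambda$ servers and nominal load $\rho^\lambda=\lambda/\mu$, where $\mu$ is fixed. Given $G\in\cG$, its arrivals are Poisson with rate $\mu\Lambda^\lambda(t)$, where
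\[
\Lambda^\lambda(t)=\big(\rho^\lambda+\sigma^\lambda G(t)\big)^+,\qquad 0\le\sigma^\lambda\in o(\lambda).
\]
Service times are i.i.d.\ with mean $1/\mu$, and are independent of $G$ and the arrivals. Under the staffing rules below, $\E\Lambda^\lambda(0)<N^\lambda$ for large $\lambda$. The steady state is the limit of systems started empty in the distant past~\cite[Chapter~2]{BB}. Let $W_G^\lambda$ be the steady-state waiting time of a typical customer.

For $w\ge0$ and $y\in\R$, define
\begin{equation}\label{eq:Chat}
C_w(y)=\frac{e^{wy}}{1-\xi(y)},\qquad
\hC_w(y)=\begin{cases}C_w(y),&y\le0,\\ 2-C_w(-y),&y>0.\end{cases}
\end{equation}
For $y<0$, $C_w(y)$ is the Halfin--Whitt limit of the probability of waiting longer than $w/(\mu\sqrt N)$ in the $M$/$M$/$N$ queue. We call $\hC_w$ the \emph{reflected Erlang-C formula}.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] Suppose that service is exponential, $\sigma^\lambda/\sqrt{\rho^\lambda}\to\sigma\in[0,\infty)$, and $(\rho^\lambda-N^\lambda)/\sqrt{N^\lambda}\to z\in(-\infty,0)$. Then, for every $w\ge0$, the limit below exists for each $G\in\cG$, and
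\[
\sup_{G\in\cG}\ \lim_{\lambda\to\infty}\P\big(\mu\sqrt{N^\lambda}\,W_G^\lambda>w\big)=\E\,\hC_w(z+\sigma Z).
\]
\item[(b)] Suppose that $\sigma^\lambda\in\omega(\sqrt\lambda)\cap o(\lambda)$ and $(N^\lambda-\rho^\lambda)/\sigma^\lambda\to\beta\in(0,\infty)$. Then
\[
\limsup_{\lambda\to\infty}\P\big(W_G^\lambda>0\big)\le2\Phi^c(\beta)
\]
for every $G\in\cG$ and every service distribution with mean $1/\mu$, even if both depend on $\lambda$. For exponential service,
\[
\sup_{G\in\cG}\ \liminf_{\lambda\to\infty}\P\big(W_G^\lambda>0\big)=2\Phi^c(\beta).
\]
\end{enumerate}
\end{theorem}
The case $\sigma=0$ of (a) recovers the Halfin--Whitt limit. We prove the theorem in Section~\ref{sec:proof}.

\section{Implications of Theorem~\ref{thm:main}}\label{sec:implications}

Theorem~\ref{thm:main}(a) solves a robust staffing problem. Suppose that at most a fraction $\alpha\in(0,1)$ of customers may wait longer than $w/(\mu\sqrt N)$, and that $G\in\cG$ is unknown. As $z$ increases from $-\infty$ to~$0$, $\E\,\hC_w(z+\sigma Z)$ increases continuously and strictly from $0$ to~$1$. Let $z_\alpha$ be the point where it equals $\alpha$. Then $|z_\alpha|$ is the smallest square-root safety coefficient that meets the target in the limit for every $G$.

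The next proposition relates this answer to the understaffed values of $C_0$ studied in~\cite{GZ}. It also gives a single closed-form rule that is safe on every sublinear scale.

\begin{proposition}\label{prop:staffing}\leavevmode
\begin{enumerate}
\item[(a)] For all $w\ge0$, $\hC_w\le\min(C_w,2)$.
\item[(b)] Suppose that service is exponential, $G\in\cG$, $\sigma^\lambda\in o(\lambda)$, and $\beta>0$. If
\[
N^\lambda=\Big\lceil\rho^\lambda+\beta\sqrt{\rho^\lambda+(\sigma^\lambda)^2}\,\Big\rceil,
\]
then $\limsup_{\lambda\to\infty}\P(W_G^\lambda>0)\le2\Phi^c(\beta)$.
\end{enumerate}
\end{proposition}
The proof is in~\ref{app:staffing}.

In the setting of Theorem~\ref{thm:main}(a), it is therefore safe to average $C_0$ over the load if its understaffed values are capped at~$2$. No cap $\ell<2$ is always safe. Indeed, with $z=-\beta\sigma$ and $\sigma\to\infty$, the capped average tends to $\ell\Phi^c(\beta)$, while the worst case tends to $2\Phi^c(\beta)$. For example, when load fluctuations dominate, a $10\%$ delay target and the cap~$1$ suggest $1.28$ standard deviations of safety capacity. This can delay nearly $20\%$ of customers, and the smallest safe choice is about $1.645$.

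The upper bounds on the probability of finding all servers busy remain valid if customers abandon or are blocked. This is because removing a customer from a first-come-first-served queue never delays another.

A second consequence of Theorem~\ref{thm:main}(a) concerns Gaussian processes alone. Define
\[
G^*=\sup_{T>0}\frac1T\int_{-T}^0G(t)\,dt.
\]
A stationary fluid buffer with net input rate $G-\beta$ is nonempty exactly when $G^*>\beta$.

\begin{proposition}[Reflection Inequality]\label{prop:fluid}
For every $\beta>0$, $\ \sup_{G\in\cG}\P(G^*>\beta)=2\Phi^c(\beta)$.
\end{proposition}
We prove this in Section~\ref{sec:proof}, between parts (a) and (b) of the theorem.

For comparison, the maximal ergodic theorem states that $\E[G(0)-\beta;\,G^*>\beta]\ge0$. It gives $\P(G^*>\beta)\le\Phi^c(k)$, where $\phi(k)/\Phi^c(k)=\beta$. As $\beta\to\infty$, this bound is asymptotic to $e\,\Phi^c(\beta)$. As $\beta\to0$, it guarantees an empty buffer with probability only of order $\beta/\sqrt{\log(1/\beta)}$, whereas the true worst case in $\cG$ is asymptotic to $\beta\sqrt{2/\pi}$.

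We do not know whether the monotonicity of $r$ can be dropped, or whether Theorem~\ref{thm:main}(a) has an analogue for nonexponential service.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The class $\cG$ is invariant under rescaling of time, so we take $\mu=1$. We omit the superscript $\lambda$ from $N$, $\rho$, and $\Lambda$. Let $Q(t)$ be the stationary number of customers in the system. A typical arrival sees the law of $Q(0)$ weighted by $\Lambda(0)/\E\Lambda(0)$. This weighting changes probabilities by at most $\sigma^\lambda/\rho\to0$, so it can be ignored in the limit.

The variable $Q(0)$ dominates the corresponding infinite-server count. That count is mixed Poisson, with mean $\E\Lambda(0)\in[\rho,N]$ and variance at most $N+(\sigma^\lambda)^2$. Hence
\begin{equation}\label{eq:lowertail}
\E\Big[\big((Q(0)-N)^-\big)^2\Big]\le(N-\rho)^2+N+(\sigma^\lambda)^2.
\end{equation}

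For part (a), put $Y(t)=z+\sigma G(t)$, and let $B$ be an independent two-sided standard Brownian motion. Let $\Psi_T(x)$ be the value at time~$0$ of the solution of
\begin{equation}\label{eq:sde}
dX(t)=\big(Y(t)+X(t)^-\big)\,dt+\sqrt2\,dB(t),\qquad X(-T)=x.
\end{equation}
It is nondecreasing in $x$ and continuous in the paths of $Y$ and $B$. Since $x^-\ge-x$, the solution dominates that of the linear equation with drift $Y-X$. If $x\ge0$, this gives
\begin{equation}\label{eq:c0}
\E\big[(X(t)^-)^2\big]\le c_0:=z^2+\sigma^2+1\qquad\text{for all }t\ge-T.
\end{equation}

We need three lemmas. The first is a diffusion limit, proved in~\ref{app:limit}. The other two carry the main argument and are proved at the end of this section.

\begin{lemma}\label{lem:limit}
In the setting of Theorem~\ref{thm:main}(a), there is a random variable $X_G$ without atoms such that $\Psi_T(x)\Rightarrow X_G$ as $T\to\infty$, for every $x$. Moreover, $\P(\sqrt N\,W_G^\lambda>w)\to\P(X_G>w)$ for every $w\ge0$.
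\end{lemma}

For $\varepsilon\in(0,1)$, we smooth~\eqref{eq:sde} to the ordinary differential equation
\begin{equation}\label{eq:ode}
X'(t)=Y(t)+\eta(t)+b(X(t)),
\end{equation}
where
\[
\eta(t)=\sqrt2\,\frac{B(t)-B(t-\varepsilon)}{\varepsilon},\qquad
b(x)=\frac{\sqrt{x^2+\varepsilon^2}-x}{2}-\varepsilon x.
\]
A \emph{test function} is a bounded $C^1$ function $H(x,y,v)$ on $\R^2\times(0,\infty)$ with $H_x\ge0$ and $H_v\le0$, whose gradient is $O(1+|y|)$ uniformly in $x$ and locally uniformly in $v$.

\begin{lemma}\label{lem:key}
Let $\sigma>0$. Equation~\eqref{eq:ode} has a stationary solution $X_\varepsilon$ with $\E[(X_\varepsilon(0)^-)^2]\le c_0$. There is a random variable $V$, with values in a compact subset of $(0,\infty)$, such that every test function $H$ satisfies
\begin{equation}\label{eq:key}
\E\Big[\big(Y(0)+b(X_\varepsilon(0))\big)H+H_x-VH_y\Big]\ge0.
\end{equation}
Here $H$ and its derivatives are evaluated at $(X_\varepsilon(0),Y(0),V)$.
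\end{lemma}

\begin{lemma}\label{lem:test}
For each $w\ge0$ there is a constant $\kappa_0$ with the following property. For every $\varepsilon\in(0,1)$, some test function $H$ satisfies $0\le H\le\kappa_0$ and
\begin{equation}\label{eq:test}
(y+x^-)H+H_x-vH_y\le\hC_w(y)-\one\{x>w\}+\varepsilon\kappa_0
\end{equation}
on $\R^2\times(0,\infty)$.
\end{lemma}

We now take the two regimes in turn.

\begin{itemize}[leftmargin=1.5em]
\item \textbf{When $\sigma^\lambda/\sqrt\rho\to\sigma$: the upper bound.}
If $Y$ is a constant $y<0$, then~\eqref{eq:sde} is an ergodic diffusion with stationary density proportional to
\begin{equation}\label{eq:py}
p_y(x)=\exp\big(yx-(x^-)^2/2\big).
\end{equation}
Its stationary probability of exceeding $w$ is $C_w(y)$. This settles (a) for $\sigma=0$, so assume $\sigma>0$.

Apply Lemma~\ref{lem:key} to the function of Lemma~\ref{lem:test}. Since $b(x)\le x^-+\varepsilon(1+x^-)$, we obtain
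\begin{equation}\label{eq:epsbound}
\P\big(X_\varepsilon(0)>w\big)\le\E\,\hC_w(z+\sigma Z)+\varepsilon\kappa_0\big(2+\sqrt{c_0}\big).
\end{equation}
Fix $T,K>0$. With probability at least $1-c_0/K^2$, we have $X_\varepsilon(-T)\ge-K$. On that event, $X_\varepsilon$ dominates the solution of~\eqref{eq:ode} started from $-K$ at time $-T$. By Gronwall's inequality, the value of that solution at time~$0$ tends to $\Psi_T(-K)$ almost surely as $\varepsilon\to0$. Thus~\eqref{eq:epsbound} gives
\[
\P\big(\Psi_T(-K)>w\big)\le\E\,\hC_w(z+\sigma Z)+c_0/K^2.
\]
Let $T\to\infty$ and then $K\to\infty$. By Lemma~\ref{lem:limit},
\begin{equation}\label{eq:upper}
\P(X_G>w)\le\E\,\hC_w(z+\sigma Z).
\end{equation}

\item \textbf{When $\sigma^\lambda/\sqrt\rho\to\sigma>0$: sharpness.}
Let $D(t)=\int_{-t}^0Y(s)\,ds+\sqrt2\,(B(0)-B(-t))$. For any positive $K,T,T_1,\dots,T_n$,
\begin{equation}\label{eq:LB}
\P(X_G>w)\ge\P\Big(\Psi_T(-K)>w\ \text{ or }\ \max_jD(T_j)>w+K\Big)-\frac{(n+1)c_0}{K^2}.
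\end{equation}
To see this, start~\eqref{eq:sde} from~$0$ at a time before $-T$ and all the $-T_j$. By~\eqref{eq:c0}, the solution is at least $-K$ at these $n+1$ times, except with probability at most $(n+1)c_0/K^2$. In that case $X(0)\ge\Psi_T(-K)$, and $X(0)\ge D(T_j)-K$ for every $j$. Sending the starting time to $-\infty$ proves~\eqref{eq:LB}.

Let $O_1,\dots,O_n$ be independent stationary Ornstein--Uhlenbeck processes with covariance $e^{-|t|}$. Set
\[
G_{n,L}(t)=\frac1{\sqrt n}\sum_{i=1}^nO_i(t/L^i),\qquad
S_j=\frac1{\sqrt n}\sum_{i=j}^nO_i(0),\qquad T_j=L^{j-1/2}.
\]
Then $G_{n,L}\in\cG$. As $L\to\infty$, the average of $O_i(t/L^i)$ over $[-T_j,0]$ tends in $L^2$ to $O_i(0)$ if $i\ge j$, and to~$0$ if $i<j$. Therefore
\begin{equation}\label{eq:scales}
\frac1{T_j}\int_{-T_j}^0G_{n,L}(t)\,dt\to S_j\quad\text{in probability}.
\end{equation}
Also, $G_{n,L}\to S_1$ uniformly on $[-T,0]$, almost surely.

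Put $A_n=\{\max_j(z+\sigma S_j)>0\}$. On $A_n$, \eqref{eq:scales} shows that $\max_jD(T_j)\to\infty$ in probability. On $A_n^c$, we use the event $\{\Psi_T(-K)>w\}$ instead. Here $\Psi_T(-K)$ converges to the value at time~$0$ of the solution with constant load $z+\sigma S_1$, which is almost surely negative on $A_n^c$. The Brownian motion $B$ is independent of the $S_j$. Letting $L$, $T$, and $K$ tend to infinity in~\eqref{eq:LB}, in this order, gives
\[
\sup_{G\in\cG}\P(X_G>w)\ge1-\E\big[1-C_w(z+\sigma S_1);\,A_n^c\big].
\]
The vector $(z+\sigma S_n,\dots,z+\sigma S_1)$ has the law of a Brownian motion $\zeta$, started at $z$ with variance parameter $\sigma^2$, sampled at times $1/n,\dots,1$. As $n\to\infty$, the right side therefore tends to
\[
1-\E\Big[1-\hC_w(\zeta(1));\ \max_{[0,1]}\zeta<0\Big].
\]
The function $1-\hC_w$ is odd. By the Brownian reflection principle, $1-\hC_w(\zeta(1))$ has integral zero over the event that $\zeta$ hits~$0$. The last display thus equals $\E\,\hC_w(z+\sigma Z)$. This proves part (a).

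\item \textbf{Proof of Proposition~\ref{prop:fluid}.}
Fix $G\in\cG$ and positive times $t_1,\dots,t_n$. Apply~\eqref{eq:upper} and~\eqref{eq:LB} to the process $G(\cdot/L)$, with $w=0$, $z=-\beta\sigma$, and $T_j=Lt_j$. We have $D(Lt_j)/L\to\sigma\int_{-t_j}^0(G(t)-\beta)\,dt$ in probability. Letting $L\to\infty$ and then $K\to\infty$ gives
\[
\P\bigg(\max_j\frac1{t_j}\int_{-t_j}^0G(t)\,dt>\beta\bigg)\le\E\,\hC_0\big(\sigma(Z-\beta)\big).
\]
As $\sigma\to\infty$, the right side tends to $2\Phi^c(\beta)$ by bounded convergence. Letting the $t_j$ exhaust the positive rationals gives $\P(G^*>\beta)\le2\Phi^c(\beta)$. Conversely, \eqref{eq:scales} shows that the supremum over $\cG$ is at least $\P(\max_jS_j>\beta)$, which tends to $2\Phi^c(\beta)$ as $n\to\infty$.

\item \textbf{When $\sigma^\lambda\in\omega(\sqrt\lambda)$: the upper bound.}
Fix $\delta\in(0,\beta/3)$, and let $d=\delta\sigma^\lambda$ and $c=N-d$. For large $\lambda$ we have $\E\Lambda(0)<c$, so the fluid backlog
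\[
q(t)=\sup_{s\le t}\int_s^t(\Lambda(u)-c)\,du
\]
is finite. Represent the arrivals as a unit-rate Poisson process run with the clock $A(t)=\int_0^t\Lambda(u)\,du$. Build a second system from the same Poisson process and service times, but with the clock $A(t)-q(t)$. This clock is nondecreasing and has rate at most $c$.

Each customer arrives no earlier in the second system, and the order of customers is unchanged. Each customer therefore leaves it no earlier. On $\{q(0)=0\}$, the same customers have arrived in both systems by time~$0$, so the second system contains at least $Q(0)$ of them. By adding customers, we can complete its arrivals to a Poisson process of rate $c$. Hence
\begin{equation}\label{eq:split}
\P(Q(0)\ge N)\le\P(q(0)>0)+\P(I=0),
\end{equation}
where $I$ is the number of idle servers in the stationary $M$/$G$/$N$ queue with load $c$.

By Little's law, $\E I=d$. Comparison with the infinite-server queue gives $I\le(N-\Pi)^+$, where $\Pi$ is Poisson with mean $c$. Using $x^+\le(x+d)^2/(4d)$, we find
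\[
\E\big[(N-\Pi)^+;\,I=0\big]\le\E(N-\Pi)^+-d=\E(\Pi-N)^+\le\frac{c}{4d}.
\]
It follows that
\[
\P(I=0)\le\P(\Pi>c+d/2)+\frac{c}{2d^2}\le\frac{5c}{d^2}\to0.
\]

Next, $\Lambda=\rho+\sigma^\lambda G+\sigma^\lambda(G+\rho/\sigma^\lambda)^-$. Apply the maximal ergodic inequality to the last term. For large $\lambda$,
\[
\P(q(0)>0)\le\P(G^*>\beta-3\delta)+\delta^{-1}\E\big(Z+\rho/\sigma^\lambda\big)^-.
\]
By Proposition~\ref{prop:fluid}, the right side is at most $2\Phi^c(\beta-3\delta)+o(1)$. These estimates are uniform in $G$ and in the service distribution. Substitute them into~\eqref{eq:split} and let $\delta\to0$.

\item \textbf{When $\sigma^\lambda\in\omega(\sqrt\lambda)$: sharpness.}
Let service be exponential and take $G=G_{n,L}$. Departures are dominated by a Poisson process of rate $N$, and Poisson fluctuations over a fixed interval are of order $\sqrt\lambda\in o(\sigma^\lambda)$. Thus, up to an error that vanishes in probability as $\lambda\to\infty$,
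\[
\frac{Q(0)-N}{\sigma^\lambda}\ge\frac{Q(-T_j)-N}{\sigma^\lambda}+\int_{-T_j}^0\big(G(t)-\beta\big)\,dt.
\]
By~\eqref{eq:lowertail},
\[
\liminf_{\lambda\to\infty}\P(Q(0)\ge N)\ge\P\bigg(\max_j\int_{-T_j}^0\big(G(t)-\beta\big)\,dt>K\bigg)-\frac{n(\beta^2+1)}{K^2}.
\]
Let $L$, $K$, and $n$ tend to infinity, in this order. By~\eqref{eq:scales}, the right side tends to $2\Phi^c(\beta)$.\hfill$\blacksquare$
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:key}}

\noindent\textbf{The stationary solution.}
Let $U=Y+\eta$. This is a continuous stationary Gaussian process, so its paths grow at most linearly. We have $-2\le b'\le-\varepsilon$, and $b''$ is positive and bounded. Solutions of~\eqref{eq:ode} therefore contract at rate at least $\varepsilon$. Those started from~$0$ at time $-T$ converge, as $T\to\infty$, to the unique solution $X=X_\varepsilon$ with at most linear growth at $-\infty$. This solution is stationary.

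Since $b(x)\ge-x$, we have $X(0)\ge\int_0^\infty e^{-u}U(-u)\,du$. The last integral has second moment at most $c_0$, which proves the moment bound.

From now on, $s,t,u\ge0$ measure time into the past. Define
\[
m(t)=\exp\bigg(\int_0^tb'(X(-s))\,ds\bigg),\qquad k(t)=-m'(t),\qquad \gamma(t)=b''(X(-t))>0.
\]
Then $e^{-2t}\le m(t)\le e^{-\varepsilon t}$, and $k$ is a probability density on $[0,\infty)$. By~\eqref{eq:ode}, the derivative of $m(t)b(X(-t))$ is $k(t)U(-t)$. Hence
\begin{equation}\label{eq:pathwise}
b(X(0))=-\int_0^\infty k(u)U(-u)\,du.
\end{equation}

The covariance functions of $Y$ and $\eta$ are $R=\sigma^2r$ and $\Gamma(t)=(2/\varepsilon)(1-|t|/\varepsilon)^+$. Both are nonincreasing on $[0,\infty)$. Let $\nu=-dR$, a positive measure on $(0,\infty)$ with mass $\sigma^2$, and define
\begin{equation}\label{eq:V}
V=\int_0^\infty k(u)\big(R(0)-R(u)\big)\,du=\int_0^\infty m(t)\,\nu(dt).
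\end{equation}
Then $0<\int e^{-2t}\nu(dt)\le V\le\sigma^2$.

\medskip
\noindent\textbf{Perturbing the past.}
For a bounded continuous function $h$, let $\partial_h$ denote the derivative at $a=0$ when $U(-t)$ is replaced by $U(-t)+ah(t)$ for all $t\ge0$. This replacement changes $X$ by at most $|a|\,\|h\|_\infty/\varepsilon$. Linearizing~\eqref{eq:ode} gives
\begin{align}
\partial_hX(-s)&=\langle h\rangle_s:=\frac1{m(s)}\int_s^\infty m(t)h(t)\,dt,\label{eq:dX}\\
\partial_hm(t)&=m(t)\int_0^t\gamma(s)\langle h\rangle_s\,ds,\label{eq:dm}\\
\partial_hk(u)&=k(u)\int_0^u\gamma(s)\langle h\rangle_s\,ds-m(u)\gamma(u)\langle h\rangle_u.\label{eq:dk}
\end{align}
When $h$ is random, we use the same formulas with $h$ held fixed. From~\eqref{eq:V} and~\eqref{eq:dm},
\begin{equation}\label{eq:Vmono}
\partial_hV\ge0\qquad\text{whenever }\langle h\rangle_s\ge0\text{ for all }s\ge0.
\end{equation}

\medskip
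\noindent\textbf{A symmetry identity.}
Let $J$ be $R$ or $\Gamma$. Write $J_u(t)=J(t-u)$ and $\overline J=\int_0^\infty k(u)J_u\,du$. Since $J$ is even,
\begin{align*}
\int_s^\infty\!\!\int_s^\infty m(t)k(u)J(t-u)\,dt\,du
&=\int_0^\infty J(t)\int_s^\infty\big[m(u+t)k(u)+k(u+t)m(u)\big]\,du\,dt\\
&=m(s)\int_0^\infty J(t)\,m(s+t)\,dt.
\end{align*}
The second equality holds because the bracket is $-\frac{d}{du}[m(u+t)m(u)]$. Dividing by $m(s)$ gives
\begin{equation}\label{eq:sym}
\int_s^\infty k(u)\langle J_u\rangle_s\,du=m(s)\langle J_s\rangle_s.
\end{equation}

This identity has two consequences. First, by~\eqref{eq:dk} and Fubini's theorem,
\begin{equation}\label{eq:trace}
\int_0^\infty\partial_{J_u}k(u)\,du
=\int_0^\infty\gamma(s)\bigg[\int_s^\infty k(u)\langle J_u\rangle_s\,du-m(s)\langle J_s\rangle_s\bigg]ds=0.
\end{equation}
Second,
\[
\langle\overline J\rangle_s=\int_0^sk(u)\langle J_u\rangle_s\,du+m(s)\langle J_s\rangle_s.
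\]
The right side is an average of $\langle J_u\rangle_s$ over $u\in[0,s]$, because $\int_0^sk+m(s)=1$. For $0\le u\le s\le t$, monotonicity of $J$ gives $J(t-u)\ge J(t)$. Therefore
\begin{equation}\label{eq:order}
\langle\overline J\rangle_s\ge\langle J\rangle_s\quad\text{for all }s\ge0,\qquad\text{with equality at }s=0.
\end{equation}

\medskip
\noindent\textbf{Integration by parts.}
Let $F=H(X(0),Y(0),V)$. Write $\partial^Y$ or $\partial^\eta$ according to which of the two independent processes is perturbed. For fixed $u$, Gaussian integration by parts (the derivative of the Cameron--Martin formula) gives
\[
\E\big[(Y(-u)-z)\,k(u)F\big]=\E\big[k(u)\,\partial^Y_{R_u}F+F\,\partial_{R_u}k(u)\big].
\]
Here $F$ is bounded and $\partial^Y_{R_u}F$ is $O(1+|Y(0)|)$. Also, $k(u)$ and $\partial_{R_u}k(u)$ are $O((1+u)e^{-\varepsilon u})$. The constants in these bounds do not depend on the path or on $u$. This justifies the formula and allows us to integrate it over $u$. The last term then vanishes by~\eqref{eq:trace}. Arguing in the same way for $\eta$, we obtain
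\[
\E\bigg[F\int_0^\infty k(u)\big(Y(-u)-z\big)\,du\bigg]=\E\,\partial^Y_{\overline R}F,\qquad
\E\bigg[F\int_0^\infty k(u)\eta(-u)\,du\bigg]=\E\,\partial^\eta_{\overline\Gamma}F.
\]
We also have $\E[(Y(0)-z)F]=\E\,\partial^Y_RF$. Combining these three identities with~\eqref{eq:pathwise} gives
\begin{equation}\label{eq:ibp}
\E\big[\big(Y(0)+b(X(0))\big)F\big]+\E\,\partial^Y_{\overline R-R}F+\E\,\partial^\eta_{\overline\Gamma}F=0.
\end{equation}

Consider the perturbation of $Y$ in the direction $\overline R-R$. By~\eqref{eq:order} and~\eqref{eq:Vmono}, the derivative of $X(0)$ is zero and that of $V$ is nonnegative. The derivative of $Y(0)$ is $\overline R(0)-R(0)=-V$. Since $H_v\le0$,
\[
\partial^Y_{\overline R-R}F\le-VH_y.
\]
Now consider the perturbation of $\eta$ in the direction $\overline\Gamma\ge0$. It does not affect $Y(0)$, and the derivative of $V$ is again nonnegative. By~\eqref{eq:order}, the derivative of $X(0)$ is $\langle\Gamma\rangle_0\le\int_0^\infty\Gamma(t)\,dt=1$. Since $H_x\ge0$ and $H_v\le0$,
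\[
\partial^\eta_{\overline\Gamma}F\le H_x.
\]
Substituting these two inequalities into~\eqref{eq:ibp} proves~\eqref{eq:key}.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:test}}

With $p_y$ as in~\eqref{eq:py}, define, for all real $x$ and $y$,
\begin{equation}\label{eq:M}
M(x,y)=\frac1{p_y(x)}\int_{-\infty}^xp_y(s)\,ds=\int_0^\infty\exp\bigg(-yu-\int_0^u(x-s)^-\,ds\bigg)du.
\end{equation}
Since $p_y'=(y+x^-)p_y$, we have $(y+x^-)M+M_x=1$.

Let $\iota(y)$ be the mean of $x^-$ under the probability density proportional to $p_y$ on $(-\infty,w]$. It is positive. It is also nonincreasing in $y$, because this density increases with $y$ in the likelihood ratio order. Integrating $p_y'=(y+x^-)p_y$ over $(-\infty,w]$ gives
\[
y+\iota(y)=\frac1{M(w,y)}>0.
\]
Splitting the second integral in~\eqref{eq:M} at $u=w$ gives $1-yM(w,y)=e^{-wy}(1-\xi(y))$. Consequently,
\begin{equation}\label{eq:Crep}
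C_w(y)=1+\frac{y}{\iota(y)},\qquad
\hC_w(y)=1+y\,\kappa(|y|),\qquad\text{where }\kappa(u)=\frac1{\iota(-u)}.
\end{equation}
The function $\kappa$ is nonincreasing. Put $\kappa_0=\kappa(0)$.

Our test function is built from two factors. The first is
\[
f(y,v)=\int_0^\infty\kappa\Big(\sqrt{y^2+2vs}\Big)e^{-s}\,ds
=\frac1v\int_{|y|}^\infty u\,\kappa(u)\,e^{-(u^2-y^2)/(2v)}\,du.
\]
The first expression shows that $0\le f\le\kappa(|y|)$ and that $f$ is nonincreasing in $v$. The second shows that $f$ is $C^1$, that $|f_v|\le2\kappa_0/v$, and that
\begin{equation}\label{eq:fode}
yf-vf_y=y\,\kappa(|y|).
\end{equation}

The second factor is
\[
g(x,y)=\frac{M(\min(x,w),y)}{M(w,y)}.
\]
By~\eqref{eq:M}, $g$ is nondecreasing in $x$ and takes values in $(0,1]$. We claim that $g_y\ge0$. The quantity $-\partial_y\log M(x,y)$ is the mean of $u$ under the normalized integrand on the right of~\eqref{eq:M}. For $x<w$, the ratio of the integrands at $x$ and at $w$ is nonincreasing in $u$. The mean at $x$ is therefore at most the mean at $w$, which proves the claim. The same argument shows that $g_y\le w+\iota(y)=O(1+|y|)$.

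Let $h=fg$ and $\mathcal Ah=(y+x^-)h+h_x-vh_y$. Write $\kappa$ for $\kappa(|y|)$. For $x>w$, \eqref{eq:Crep} and~\eqref{eq:fode} give
\[
\mathcal Ah=y\kappa=\hC_w(y)-1.
\]
For $x<w$, the equation for $M$, together with~\eqref{eq:fode} and $g_y\ge0$, gives
\[
\mathcal Ah=\frac{f}{M(w,y)}-vf_yg-vfg_y\le\big(y+\iota(y)\big)f+yg(\kappa-f).
\]
If $y\le0$, the right side is at most $(y+\iota(y))\kappa=1+y\kappa$. If $y>0$, it is at most
\[
\big(y+\iota(y)\big)f+y(\kappa-f)=\iota(y)f+y\kappa\le\frac{\iota(y)}{\iota(-y)}+y\kappa\le1+y\kappa.
\]
Thus $\mathcal Ah\le\hC_w(y)-\one\{x>w\}$ whenever $x\ne w$.

It remains to smooth the corner of $h$ at $x=w$. Set
\[
H(x,y,v)=\frac1\varepsilon\int_0^\varepsilon h(x+s,y,v)\,ds.
\]
The properties of $f$ and $g$ show that $H$ is a test function with $0\le H\le\kappa_0$. For $s\in[0,\varepsilon]$, we have $x^-\le(x+s)^-+\varepsilon$ and $\one\{x+s>w\}\ge\one\{x>w\}$. Averaging the inequality for $\mathcal Ah$ therefore gives~\eqref{eq:test}.\hfill$\blacksquare$

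\appendix

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Let $X^\lambda=(Q-N)/\sqrt\rho$ and $Y^\lambda=(\Lambda-N)/\sqrt\rho$. Then $Y^\lambda\to Y$ locally uniformly, almost surely.

\medskip
\noindent\textbf{Tightness.}
The lower tail of $X^\lambda(0)$ is controlled by~\eqref{eq:lowertail}. For the upper tail, generate departures by thinning a Poisson process of rate $N$. Every point of this process is a departure while $Q\ge N$. Hence
\[
X^\lambda(0)^+\le\sup_{T\ge0}\bigg(\int_{-T}^0Y^\lambda(t)\,dt+\mathcal M_T\bigg),
\]
where $\sqrt\rho\,\mathcal M_T$ is the compensated number of arrivals minus the compensated number of potential departures in $(-T,0]$. The process $\mathcal M$ is a martingale in $T$, with $\E\mathcal M_T^2\le3T$ for large $\lambda$.

Let $\delta=|z|/4$ and $e^\lambda=(\rho+\sigma^\lambda G)^-/\sqrt\rho$. For large $\lambda$, the supremum above is at most
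\[
\sup_{T\ge0}\bigg((\sigma+1)\Big|\int_{-T}^0G\Big|-\delta T\bigg)
+\sup_{T\ge0}\int_{-T}^0(e^\lambda-\delta)
+\sup_{T\ge0}\big(\mathcal M_T-\delta T\big).
\]
The first term is almost surely finite, because $r(t)\to0$ makes $G$ ergodic. The second is zero with probability tending to one, by the maximal ergodic inequality and $\E e^\lambda(0)\to0$. By Doob's inequality on the intervals $[2^j-1,2^{j+1}-1]$, the third exceeds $K$ with probability at most
\[
\sum_{j\ge0}\frac{3\cdot2^{j+1}}{\big(K+\delta(2^j-1)\big)^2}.
\]
This tends to zero as $K\to\infty$. Thus $\pi_K:=\limsup_\lambda\P(|X^\lambda(0)|>K)\to0$.

\medskip
\noindent\textbf{Convergence on finite intervals.}
For $t\in[-T,0]$,
\[
X^\lambda(t)=X^\lambda(-T)+\int_{-T}^t\big(Y^\lambda(s)+X^\lambda(s)^-\big)\,ds+\mathcal N^\lambda(t).
\]
Here $\mathcal N^\lambda$ is a martingale for a filtration whose initial $\sigma$-field contains $X^\lambda(-T)$ and the whole path of $G$. Its jumps have size $\rho^{-1/2}$. Its predictable quadratic variation is $\rho^{-1}\int_{-T}^t(\Lambda+\min(Q,N))\,ds$, which tends to $2(t+T)$ in probability by~\eqref{eq:lowertail}.

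The martingale central limit theorem~\cite[Theorem~7.1.4]{EK} shows that $\mathcal N^\lambda$ converges to a Brownian motion with variance parameter~$2$. The theorem also applies after conditioning on initial events whose probabilities are bounded away from zero. In every joint subsequential limit, the Brownian motion is therefore independent of the initial value and of $G$. The limit of $X^\lambda$ solves~\eqref{eq:sde}. Conditionally on $G$ and the initial value, its value at time~$0$ has a density, by Girsanov's theorem. Hence every subsequential limit of $X^\lambda(0)$ has no atoms.

Let $\psi:\R\to[0,1]$ be nondecreasing and Lipschitz. Monotonicity and continuity of the solution map give
\begin{equation}\label{eq:sandwich}
\E\psi(\Psi_T(-K))-\pi_K\le\liminf_\lambda\E\psi(X^\lambda(0))\le\limsup_\lambda\E\psi(X^\lambda(0))\le\E\psi(\Psi_T(K))+\pi_K.
\end{equation}

\medskip
\noindent\textbf{Forgetting the initial state.}
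Let $X_1\ge X_2$ solve~\eqref{eq:sde} from $K$ and $-K$. Their difference is nonincreasing, and it decays at rate one while $X_1\le0$. Thus
\[
0\le\Psi_T(K)-\Psi_T(-K)\le2Ke^{-\ell_T},
\]
where $\ell_T$ is the amount of time in $[-T,0]$ during which $X_1\le0$. By~\eqref{eq:sde}, \eqref{eq:c0}, and the ergodic theorem, $\int_{-T}^0X_1^-\ge|z|T/2$ with probability tending to one. On the other hand,
\[
\bigg(\int_{-T}^0X_1^-\bigg)^2\le\ell_T\int_{-T}^0(X_1^-)^2,
\]
and the last integral has mean at most $c_0T$. Hence $\ell_T\to\infty$ in probability.

Now let $T\to\infty$ and then $K\to\infty$ in~\eqref{eq:sandwich}. It follows that $X^\lambda(0)$ and $\Psi_T(x)$, for every $x$, converge in distribution to the same limit $X_G$.

Finally, a customer who finds $N+j$ others, with $j\ge0$, waits for a sum of $j+1$ independent exponential times of rate $N$. Since $X_G$ has no atoms, the law of large numbers gives $\P(\sqrt N\,W_G^\lambda>w)\to\P(X_G>w)$ for all $w\ge0$.\hfill$\blacksquare$

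\section{Proof of Proposition~\ref{prop:staffing}}\label{app:staffing}

\noindent\textbf{Proof of (a).}
The bound $\hC_w\le2$ follows from~\eqref{eq:Chat}. For $y>0$, \eqref{eq:Crep} gives
\[
\hC_w(y)=1+\frac{y}{\iota(-y)}\le1+\frac{y}{\iota(y)}=C_w(y).
\]

\noindent\textbf{Proof of (b).}
Let $u\ge0$. The normal distribution has decreasing mean residual life, so
\[
\frac{\phi(u)}{\Phi^c(u)}=u+\E[Z-u\mid Z>u]\le u+\E|Z|\le u+\E|u+Z|=2\big(\phi(u)+u\Phi(u)\big).
\]
This says that $C_0(-u)\le2\Phi(-u)$. The odd function $2\Phi-\hC_0$ is therefore nonnegative on $(-\infty,0]$. For $z<0$ and $\sigma>0$, the density of $z+\sigma Z$ is at least as large at $-u$ as at $u$. Hence
\begin{equation}\label{eq:closed}
\E\,\hC_0(z+\sigma Z)\le2\,\E\,\Phi(z+\sigma Z)=2\Phi^c\bigg(\frac{|z|}{\sqrt{1+\sigma^2}}\bigg).
\end{equation}
The same inequality holds for $\sigma=0$.

Pass to a subsequence along which $\sigma^\lambda/\sqrt{\rho^\lambda}\to\sigma\in[0,\infty]$. If $\sigma=\infty$, apply Theorem~\ref{thm:main}(b). Otherwise, apply Theorem~\ref{thm:main}(a) and~\eqref{eq:closed} with $z=-\beta\sqrt{1+\sigma^2}$.\hfill$\blacksquare$

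\end{document}
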